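\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{\bf The least restrictive model-free control barrier function\\ for mechanical systems with bounded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free control barrier functions (CBFs) derived from funnel control rely on unlimited actuation. We determine exactly what remains possible for mechanical systems with bounded inputs. The dimension, inertia, elasticity and friction are unknown, and the actuated positions must stay in a given compact set. These positions and their velocities are measured exactly, and bounds on the initial energy and the external forces are known.

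The barrier is the difference between an escape energy, computed from the constraints, and an energy estimate, computed from the measured work. If it is positive initially, a saturated funnel feedback keeps it positive. Conversely, every causal controller that is safe for the whole class keeps this barrier nonnegative, whatever it learns on the way. For two or more inputs, the same holds when a known bound on the stored energy is used to refresh the estimate.

We also show that an accurate model need not help. For frictionless, fully actuated systems with at least two degrees of freedom, the escape energy limits the kinetic energy at every newly visited position, even if the inertia matrix is known up to an arbitrarily small error in a H\"older norm of exponent less than one. An example shows that this fails for the $C^1$ norm.
\end{abstract}

\section{Introduction}\label{sec:intro}
A safety filter should prevent constraint violations and otherwise leave the system alone. With a model, the best possible filter is known: it keeps the state in the viability kernel~\cite{Wabersich}. Lanza et al.~\cite{Lanza1} showed that safety can also be enforced without a model. Their result leaves two questions open. Their filter chooses from a line segment of inputs, so how much more could a model-free filter permit? Their guarantee requires unlimited actuation, so what survives if the input is bounded? This paper answers both questions for mechanical systems with time-invariant constraints on the actuated positions.

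\subsubsection*{Related work}
\textit{Control barrier functions (CBFs)} reduce safety to an inequality on the input whose coefficients come from a model~\cite{Ames}. Constructions for Euler--Lagrange systems with input bounds likewise use model data~\cite{Cortez}, and the learning scheme in~\cite{Verginis} needs known Lipschitz constants.

\textit{Funnel control}~\cite{IRS} needs no system parameters. In~\cite{Lanza1}, the funnel feedback is written as $k\nabla b/b$ and shown to satisfy the CBF inequality for a class of systems with relative degree one. This was extended to any relative degree in~\cite{Lanza2}, and coupled output constraints are treated in~\cite{Mehdifar}. These works impose no bound on the input. Under saturation, funnel controllers assume a feasibility inequality on the system data~\cite{Hopfe} or widen the funnel~\cite{Berger}.

\textit{Energy-based methods} are closest to the sufficiency part of this work. A potential well confines a mechanical system of low energy regardless of its inertia~\cite{Koditschek}. CBFs that subtract the kinetic energy from a function of the position appear in~\cite{Singletary}. Monitoring energy through the measured work is the idea of passivity observers~\cite{Hannaford} and energy tanks, which have been combined with CBFs~\cite{Capelli}. We use all three ideas. These works give sufficient conditions. Converse passivity theorems~\cite{Colgate,Stramigioli} show that an energy restriction is necessary, but they concern stability under interconnection and involve neither input bounds nor a safe set.

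\subsubsection*{Contribution}
We consider the mechanical systems of Assumption~\ref{ass}, with exact measurements and known bounds on the initial energy and the external forces. We construct one barrier $b$ and show in Theorem~\ref{thm:main} that $b\ge0$ is the exact condition for model-free safety. It can be maintained within the input bounds whenever it holds initially, and no controller that is safe for the class ever violates it. If the optional energy bound in Assumption~\ref{ass} is used, necessity requires at least two inputs. Corollary~\ref{cor:feedback} implements the condition by a saturated funnel feedback.

Theorem~\ref{thm:model} concerns frictionless, fully actuated systems with at least two degrees of freedom. At newly visited positions, it imposes the same energy limit on controllers that know the inertia matrix to any accuracy in $C^\beta$, $\beta<1$. The proof builds a small error of the inertia matrix that guides the system out of the safe set like a rail. To our knowledge, the optimal barrier and both necessity results are new.

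\medskip\noindent
\textbf{Nomenclature.}
The Euclidean norm is $\|\cdot\|$, and $\|v\|_M^2=v^\top Mv$, $s_+=\max\{s,0\}$. A compact set $A\subset\R^m$ has the support function $\sigma_A(v)=\max_{a\in A}\langle a,v\rangle$. If $A$ is convex, $\sat_A$ is the Euclidean projection onto $A$. The $L^1$ norm is $\|\cdot\|_1$, and $\|\cdot\|_{C^\beta}$ is the supremum norm plus the H\"older seminorm of exponent $\beta$. Smooth means $C^\infty$, and paths are absolutely continuous.

\section{System class and control objective}\label{sec:class}
We first specify what is known about the system and what counts as a safe controller.

\medskip\noindent
\textbf{System class.}
A system consists of an initial state and the equations
\begin{equation}\label{eq:sys}
\tfrac{\dd}{\dd t}\big(M(q)\dot q\big)-\tfrac12\nabla_q\|\dot q\|^2_{M(q)}+\nabla P(q)+R(t,q,\dot q)=h'(q)^\top(u+w),\qquad y=h(q).
\end{equation}
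Here $q(t)\in\R^n$ is the configuration and $y(t)\in\R^m$ collects the actuated positions. Only $y$ and $\dot y$ are measured. The input $u$ and the external force $w$ are measurable and satisfy
\begin{equation}\label{eq:bounds}
u(t)\in U(y(t)),\qquad w(t)\in D .
\end{equation}
These sets are known, nonempty and compact. The sets $U(y)$ are convex, lie in the ball of radius $\bar u>0$ about the origin, and depend continuously on $y$ in the Hausdorff distance. A solution always means a Carath\'eodory solution of~\eqref{eq:sys} subject to~\eqref{eq:bounds}. The stored energy is $H=\frac12\|\dot q\|_{M(q)}^2+P(q)$.

The dimension $n\ge1$ and the maps $M,P,R,h$ are unknown. We are given $y^0\in\R^m$, $E^0>0$ and a function
\[
\bar H(y,v)=\delta+\tfrac12\|v\|^2_{\bar M(y)},
\]
where $\delta\in(0,\infty]$ and $\bar M$ is smooth, symmetric and uniformly positive definite.

\begin{ass}\label{ass}
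The system has the following properties.
\begin{itemize}
\item[a)] $M$, $P$ and $h$ have locally Lipschitz first derivatives, $M$ is symmetric and uniformly positive definite, and $P\ge0$.
\item[b)] $R$ is measurable in $t$. It is locally bounded and locally Lipschitz in $(q,\dot q)$, uniformly in $t$, and $\langle R(t,q,\dot q),\dot q\rangle\ge0$.
\item[c)] $y(0)=y^0$ and $H(0)<E^0$, and every solution satisfies $H<\bar H(y,\dot y)$.
\end{itemize}
The class of all such systems is denoted by $\Sigma$.
\end{ass}

The bound $\bar H$ is optional, since it is void for $\delta=\infty$. We call a system \textit{rigid} if $n=m$, $y=q$ and $P=0$. A rigid system with $M\preceq\bar M$ admits every $\delta>0$, and every $E^0>0$ if it starts at rest. The class also contains underactuated and flexible systems. Unknown gravity can be included in $w$. A known potential $P_0(y)$ is included by regarding $u-\nabla P_0(y)$ as the input, which is why $U$ may depend on $y$ and need not contain zero.

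Along every solution, $\dot y$ is locally Lipschitz and
\begin{equation}\label{eq:passive}
\dot H\le\langle u+w,\dot y\rangle ,
\end{equation}
with equality if $R=0$.

\medskip\noindent
\textbf{Control objective.}
The output must remain in a given compact set $\C\subset\R^m$, which need not be convex or smooth. For the necessity results we use a notion of controller that requires no regularity.

\begin{defn}\label{def:ctrl}
The \textit{record} of a solution on $[0,T]$ is the triple $(u,y,\dot y)$ on $[0,T]$. A \textit{controller} is a set $\B$ of records that is closed under restriction to shorter intervals $[0,T']$. A \textit{run} is a solution whose record belongs to $\B$. The initial state counts as a run of length zero. The controller is \textit{safe} for a system if every run keeps $y$ in $\C$ and can be prolonged, for every continuation of $w$, to a run on any longer interval.
\end{defn}

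Every causal feedback defines such a set, whether it is static, adaptive, discontinuous or based on learning. So does a safety filter, taken together with all desired inputs it may receive. Our objective is to find the largest controller that is safe for all of $\Sigma$.

\section{Main results}\label{sec:main}
We construct the barrier, prove that it characterizes model-free safety, and then turn to controllers that have an approximate model.

\subsection{An energy barrier}
At position $y$ and velocity $v$, the input can extract the power
\[
\ell(y,v)=\sigma_{U(y)}(-v)-\sigma_D(v)
\]
against the worst external force. The function $\ell$ is continuous. In $v$, it is positively homogeneous and Lipschitz with constant $\Lambda=\bar u+\max_{w\in D}\|w\|$. A path $\gamma:[0,S]\to\R^m$ with $\gamma(0)=y$ and $\gamma(S)\notin\C$ is an \textit{escape path} from $y$. We define the \textit{escape energy} $V$ by
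\begin{equation}\label{eq:V}
J(\gamma)=\max_{0\le s\le S}\int_0^s\ell(\gamma,\gamma'),\qquad
V(y)=\inf\{J(\gamma)\mid\gamma\text{ is an escape path from }y\}.
\end{equation}
Thus $J(\gamma)$ is the energy needed to traverse $\gamma$ against full braking, and $V$ is a continuous version of the minimal initial credit in energy games~\cite{Bouyer}. The value $J(\gamma)$ is invariant under increasing reparametrizations. For fixed $\gamma(0)$, it is continuous with respect to $\gamma'\in L^1$.

If $U$ and $D$ are balls about the origin with radii $\bar u>\bar w$, then $V(y)=(\bar u-\bar w)\dist(y,\R^m\setminus\C)$. For componentwise bounds $\bar u_i>\bar w_i$, it is the distance to $\R^m\setminus\C$ in the norm $\sum_i(\bar u_i-\bar w_i)|v_i|$.

From a record we compute the worst-case work $W$, the energy estimate $E$ and the barrier $b$:
\begin{equation}\label{eq:b}
\begin{aligned}
W(t)&=\int_0^t\big(\langle u,\dot y\rangle+\sigma_D(\dot y)\big),\\
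E(t)&=W(t)+\min\Big\{E^0,\ \min_{0\le s\le t}\big(\bar H(y(s),\dot y(s))-W(s)\big)\Big\},\\
b(t)&=V(y(t))-E(t).
\end{aligned}
\end{equation}
For $\delta=\infty$ we simply have $E=E^0+W$. Finally, for $u\in U(y)$, let
\[
\pi(y,v,u)=\langle u,v\rangle+\sigma_{U(y)}(-v)\ \ge0
\]
be the power of $u$ in excess of full braking. The next result is a CBF inequality with known coefficients.

\begin{prop}\label{prop:cbf}
Every solution of every system in $\Sigma$ has the following properties.
\begin{itemize}
\item[(i)] $0\le H<E\le\bar H(y,\dot y)$, and $E-W$ is nonincreasing and locally Lipschitz.
\item[(ii)] If $b(t)\ge0$, then $V(y(t))>0$ and $y(t)\in\operatorname{int}\C$.
\item[(iii)] $b$ is locally Lipschitz, and $\dot b\ge-\pi(y,\dot y,u)$ for almost all $t$ with $V(y(t))>0$.
\end{itemize}
\end{prop}
\begin{proof}
By~\eqref{eq:passive}, $H-W$ is nonincreasing. By Assumption~\ref{ass}c), $H(t)-W(t)$ is therefore smaller than every entry of the minimum in~\eqref{eq:b}, which gives $H<E$. The rest of (i) is immediate.

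Let $\gamma$ be a path from $y_1$ to $y_2$. Appending escape paths from $y_2$ shows that
\begin{equation}\label{eq:dp}
V(y_1)\le\max\Big\{J(\gamma),\ \int\ell(\gamma,\gamma')+V(y_2)\Big\}.
\end{equation}
Since $V\ge0$, taking line segments shows that $V$ is $\Lambda$-Lipschitz. As $V$ vanishes outside $\C$, the open set $\{V>0\}$ lies in $\C$. Now (ii) follows from $E>0$.

For (iii), apply~\eqref{eq:dp} to $y|_{[t,t']}$. If $V(y(t))>0$ and $t'-t$ is small, the first entry of the maximum is smaller than $V(y(t))$. Hence $\frac{\dd}{\dd t}V(y)\ge-\ell(y,\dot y)$ for almost all such $t$, and $\dot b\ge-\ell(y,\dot y)-\dot W=-\pi(y,\dot y,u)$.
\end{proof}

\subsection{Main result}
Let $\B^\star$ be the set of all records along which $b\ge0$.

\begin{thm}\label{thm:main}
For the class $\Sigma$ of Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] If $E^0\le V(y^0)$, then $\B^\star$ is safe for every system in $\Sigma$.
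\item[(ii)] Let $\delta=\infty$ or $m\ge2$, and let $\B$ be safe for all systems in $\Sigma$ with $n=1$. Then every run of $\B$ with any system in $\Sigma$ satisfies $b\ge0$. Moreover, $E^0\le V(y^0)$.
\end{itemize}
Hence, for $\delta=\infty$ or $m\ge2$, a controller that is safe for all of $\Sigma$ exists if and only if $E^0\le V(y^0)$, and then $\B^\star$ permits every run of every such controller.
\end{thm}
\begin{proof}
(i) Runs stay in $\C$ by Proposition~\ref{prop:cbf}(ii). We prolong a run by full braking, that is, by requiring $\pi(y,\dot y,u)=0$. This defines a differential inclusion that is measurable in time, upper semicontinuous in the state and locally bounded, with nonempty compact convex values. It has a solution, with measurable $u$, that exists until it leaves every compact set~\cite{Deimling}. Along it, $b$ is nondecreasing while $V(y)>0$, and $b\ge0$ implies $V(y)>0$. So both inequalities persist. Then $H\le\max V$, hence $\dot q$ is bounded and the solution is global.

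(ii) Suppose that a run has $b(T)<0$. We construct a second system, a flywheel with a variable transmission, that produces the same record and then leaves $\C$.

\textit{Step 1: reproducing the record.}
Choose $\varepsilon\in(0,\delta)$ such that $\tilde E=E-\varepsilon$ is positive on $[0,T]$ and $\tilde E(T)>V(y(T))$. For $t\in[0,T]$ define $\theta$, $\tilde h$ and $r$ by
\[
\theta(t)=\int_0^t\sqrt{2\tilde E},\qquad \tilde h(\theta(t))=y(t),\qquad r=\frac{\dot W-\dot E}{2\tilde E},
\]
and put $r(t)=0$ for $t>T$. The function $r$ is bounded and nonnegative. Since $\tilde h'(\theta(t))=\dot y(t)/\dot\theta(t)$, the derivative $\tilde h'$ is Lipschitz. Choose a measurable $w(t)\in D$ with $\langle w,\dot y\rangle=\sigma_D(\dot y)$ on $[0,T]$. Then $\dot\theta\ddot\theta=\dot E=\langle u+w,\dot y\rangle-r\dot\theta^2$, and thus
\begin{equation}\label{eq:fly}
\ddot\theta+r(t)\dot\theta=\langle\tilde h'(\theta),u+w\rangle,\qquad y=\tilde h(\theta).
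\end{equation}
This has the form~\eqref{eq:sys} with $n=1$. Its energy $\tilde H=\frac12\dot\theta^2$ equals $\tilde E$ on $[0,T]$, so $\tilde H(0)<E^0$.

By density in $L^1$, there is a smooth escape path $\gamma:[0,S]\to\R^m$ from $y(T)$ with
\[
\gamma'(0)=\dot y(T)/\dot\theta(T),\qquad \Delta:=\tilde E(T)-J(\gamma)>0 .
\]
Put $\tilde h(\theta(T)+s)=\gamma(s)$. Extend $\tilde h$ to $\R$ so that it has a Lipschitz derivative of compact support. If $\delta=\infty$, then~\eqref{eq:fly} belongs to $\Sigma$ and we go to Step~3.

\textit{Step 2: the energy bound for $\delta<\infty$.}
Let $c(\theta)=\big(1-\|\tilde h'(\theta)\|^2_{\bar M(\tilde h(\theta))}\big)_+\in[0,1]$. The inequality $\tilde H<\bar H(y,\dot y)$ follows from $c(\theta)\tilde H<\delta$. On $[0,T]$ we have $c(\theta)\tilde H\le\delta-\varepsilon$ by Proposition~\ref{prop:cbf}(i).

Since $m\ge2$, smooth nowhere vanishing functions with a given nonzero initial value are dense in $L^1$. So in Step~1 we may start from a regular curve, with initial direction $\dot y(T)$ if this is nonzero. We parametrize it so that $\|\gamma'\|_{\bar M(\gamma)}$ has the required initial value, is nondecreasing, and is at least one after a first piece of length at most $\varepsilon/(2\Lambda)$. Then $c$ is nonincreasing along $\gamma$ and vanishes after that piece.

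The energy grows by at most $\Lambda$ per unit length travelled by $y$. Put $\bar K=\max_{[0,T]}\tilde E+\Lambda\,\mathrm{length}(\gamma)$. The recorded motion and each of its forward continuations along $\gamma$ then satisfy
\[
\tilde H\le\kappa(\theta):=\min\{\bar K,\ (\delta-\varepsilon/2)/c(\theta)\}.
\]
The function $\kappa$ is positive, bounded and Lipschitz. We add the friction $\nu\,(\tilde H-\kappa(\theta))_+\dot\theta$ to the left-hand side of~\eqref{eq:fly}. It vanishes on the motions just described. Where $\varepsilon/8\le\tilde H-\kappa(\theta)\le\varepsilon/4$, it removes at least the power $\nu\varepsilon^2/32$, while the other terms of $\frac{\dd}{\dd t}(\tilde H-\kappa(\theta))$ are bounded independently of $\nu$. For large $\nu$, every solution therefore satisfies $\tilde H\le\kappa(\theta)+\varepsilon/4$, and hence $c(\theta)\tilde H<\delta$. So the modified system belongs to $\Sigma$.

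\textit{Step 3: the escape.}
The flywheel solution on $[0,T]$ has the given record, so it is a run of $\B$. Divide $[0,S]$ into finitely many intervals on each of which a constant $w\in D$ satisfies $\langle w,\gamma'\rangle\ge\sigma_D(\gamma')-\Delta/(2S)$. Since $\B$ is safe for the flywheel, we can prolong the run with these forces, one interval at a time. Whatever inputs occur, with $s=\theta-\theta(T)$ we have
\[
\frac{\dd\tilde H}{\dd s}=\langle\gamma',u+w\rangle\ge-\ell(\gamma,\gamma')-\frac{\Delta}{2S}.
\]
Thus $\tilde H\ge\Delta/2$ throughout, and each interval is traversed in finite time. The output reaches $\gamma(S)\notin\C$, a contradiction.

Finally, apply this with $T=0$ to rigid systems with $M=\bar M$ and $R=0$. It gives $H(0)<E(0)\le V(y^0)$ for every value $H(0)\in[0,E^0)$. Hence $E^0\le V(y^0)$.
\end{proof}

To implement the condition $b\ge0$, fix $\lambda>0$ and define the candidate controls
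\begin{equation}\label{eq:U}
\mathcal U_\lambda(y,v,b)=\{u\in U(y)\mid\pi(y,v,u)\le\lambda b\}.
\end{equation}
This is the intersection of $U(y)$ with one linear inequality, and it is nonempty for $b\ge0$.

\begin{cor}\label{cor:feedback}
Let $E^0<V(y^0)$. Let $\mu(t,y,v,b)\in\mathcal U_\lambda(y,v,b)$ be defined for $b>0$, measurable in $t$ and continuous in the other arguments. For every system in $\Sigma$, the feedback $u=\mu(t,y,\dot y,b)$ yields a solution. Every maximal solution is global and satisfies
\[
b(t)\ge e^{-\lambda t}b(0)>0,\qquad y(t)\in\operatorname{int}\C .
\]
For every $k>0$ and every measurable desired input $u_r$ with $\|u_r(t)\|\le\bar u$, this applies with $\lambda=\bar u^2/k$ to
\begin{equation}\label{eq:law}
u=\sat_{U(y)}\Big(u_r(t)-\frac{k\,\dot y}{b}\Big).
\end{equation}
\end{cor}
\begin{proof}
The running minimum in~\eqref{eq:b} is a continuous causal functional of $(q,\dot q,W)$. So the Carath\'eodory existence and continuation theorems for retarded equations~\cite[Ch.~2]{Hale} apply on $\{b>0\}$. Proposition~\ref{prop:cbf} gives $\dot b\ge-\lambda b$ and $H\le\max V$. On bounded intervals the state is thus bounded and $b$ is bounded away from zero, so maximal solutions are global.

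Let $u$ be given by~\eqref{eq:law}, and let $u'\in U(y)$ minimize $\langle u',\dot y\rangle$. The projection inequality $\langle u_r-k\dot y/b-u,\,u'-u\rangle\le0$ yields
\[
\frac kb\,\pi(y,\dot y,u)=\frac kb\langle\dot y,u-u'\rangle\le\langle u_r-u,u-u'\rangle\le\tfrac14\|u_r-u'\|^2\le\bar u^2. \qedhere
\]
\end{proof}

\subsection{Approximately known inertia}
The flywheel~\eqref{eq:fly} may be far from the system that a designer has in mind. We now show that the energy limit persists for small perturbations of a known rigid system.

Fix a smooth, uniformly positive definite inertia matrix $M_0$, an initial state $(y^0,v^0)$ and $\beta\in(0,1)$. Let $\Sigma_\varepsilon$ consist of the rigid systems with this initial state, $R=0$, and smooth, uniformly positive definite inertia matrix $M$ with $\|M-M_0\|_{C^\beta}<\varepsilon$. We call $T\ge0$ a \textit{first visit} if $y(T)\notin y([0,T))$.

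\begin{thm}\label{thm:model}
Let $m\ge2$ and $\varepsilon>0$, and let $\B$ be safe for all systems in $\Sigma_\varepsilon$. Then every run of $\B$ with a system in $\Sigma_\varepsilon$ satisfies
\[
\tfrac12\|\dot y(T)\|^2_{M(y(T))}\le V(y(T))
\]
at every first visit $T$.
\end{thm}

The proof multiplies $M$ by a scalar factor whose normal derivative along an escape path acts as a steering force. Bending geodesics in this way is a known device, see e.g.~\cite{Rifford}. The difficulty here is that the controller resists. We therefore build the factor just ahead of the moving system, using the forces applied so far.

\begin{proof}
Suppose that $H(T)>V(y(T))$ at a first visit. Then $\dot y(T)\ne0$. Let $\Gamma=y([0,T])$ be the past track.

\textit{Step 1: an escape path in general position.}
There is a polygonal escape path from $y(T)$ with $J<H(T)$, and small changes of its vertices preserve this. We let it begin with a short edge in the direction $\dot y(T)$. Since $T$ is a first visit, the part of $\Gamma$ near $y(T)$ lies in the half-space behind this edge.

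We fix the other vertices one after another. An edge from $p\notin\Gamma$ to $p'$ passes through $y(t)$ exactly if $p'=p+r(y(t)-p)$ for some $r\ge1$. If $p'-p$ and $\dot y(t)$ are linearly dependent, then $p'$ is a critical value of this $C^1$ map of $(r,t)$. By Sard's theorem, almost every $p'$ avoids this. Almost every $p'$ also lies off $\Gamma$ and the earlier edges, and gives an edge that is parallel to none of them and misses the vertices before $p$. Finally, we round the corners and parametrize by arc length with respect to $M$.

We obtain a smooth escape path $\gamma:[0,S]\to\R^m$ that starts in the direction $\dot y(T)$ and satisfies $\Delta:=H(T)-J(\gamma)>0$. At each crossing of $\gamma$ with itself, and with $\Gamma$ for $s>0$, the two velocities are linearly independent. The crossings are therefore isolated and finite in number. Let $Z$ consist of $0$ and their parameters, and put $d(s)=\dist(s,Z)$. By compactness there is $c>0$ such that, for all $s,s'\in[0,S]$,
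\begin{equation}\label{eq:sep}
\dist(\gamma(s),\Gamma)\ge c\,d(s),\qquad \|\gamma(s)-\gamma(s')\|\ge c\min\{|s-s'|,d(s)\}.
\end{equation}

\textit{Step 2: the perturbations.}
Choose a smooth $N(s)\in\R^{m\times(m-1)}$ whose columns complete $\gamma'(s)$ to an $M(\gamma(s))$-orthonormal basis. Near $z=0$, the map $X(s,z)=\gamma(s)+N(s)z$ is a local diffeomorphism. In the coordinates $x=(s,z)$ the inertia matrix becomes $\hat M$ with $\hat M(s,0)=I$.

Let $A,B>0$ be constants, to be fixed in Step~4, and let $\tau=S/j_0$ with a large integer $j_0$. Landau symbols refer to $\tau\to0$ for fixed $A,B$. Call the components of $\{d<\tau/2\}$ \textit{gaps}. Choose a smooth $\chi:[0,S]\to[0,1]$ with $\chi=0$ on $\{d\le\tau/4\}$, $\chi=1$ outside the gaps and $|\chi'|\le8/\tau$. Fix a smooth $\eta$ on $\R^{m-1}$ that equals one on $\{\|z\|\le1\}$ and is supported in $\{\|z\|<2\}$.

Let $a:[0,S]\to\R^{m-1}$ be smooth, vanish near $S$, and satisfy $\|a\|\le A$ and $\|a'\|\le A/\tau$. Define
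\begin{equation}\label{eq:phi}
\phi_a(X(s,z))=\chi(s)\,\langle a(s),z\rangle\,\eta\Big(\frac{z}{B\tau^2}\Big)
\end{equation}
on the tube $\|z\|\le2B\tau^2$, and $\phi_a=0$ elsewhere. Suppose that two points $(s,z)$ and $(s',\tilde z)$ of the tube have the same image, with $d(s)\ge\tau/4$. Then~\eqref{eq:sep} gives $|s-s'|=O(\tau^2)$, so the points coincide by local injectivity. Hence, for small $\tau$, the function $\phi_a$ is well defined and smooth, and by~\eqref{eq:sep} it vanishes near $\Gamma$.

Uniformly in $a$ we have $\phi_a=O(\tau^2)$ and $\nabla\phi_a=O(1)$. Consequently
\[
\|e^{2\phi_a}M-M\|_{C^\beta}=O(\tau^{2-2\beta}).
\]
For small $\tau$, the inertia matrix $e^{2\phi_a}M$ thus defines a system in $\Sigma_\varepsilon$, and the given run is also a run of this system.

\textit{Step 3: the motion in the tube.}
With $\phi=\phi_a\circ X$, the equations of motion read
\begin{equation}\label{eq:conf}
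\ddot x=\|\dot x\|_{\hat M}^2\,\hat M^{-1}\nabla\phi-2\langle\nabla\phi,\dot x\rangle\dot x+F .
\end{equation}
Here $F$ consists of the Christoffel terms of $\hat M$ and of $e^{-2\phi}\hat M^{-1}X'(x)^\top(u+w)$. It contains no derivative of $\phi$. At time $T$ we have $s=0$, $\dot s>0$ and $z=\dot z=0$. We use $s$ as the independent variable. From now on, $H$ denotes the energy of the perturbed system. Put $\bar K=H(T)+\Lambda\,\mathrm{length}(\gamma)+1$ and consider the bounds
\begin{equation}\label{eq:boot}
\|z\|\le B\tau^2,\qquad\|z'\|\le B\tau,\qquad\Delta/2\le H\le\bar K .
\end{equation}
While they hold, $\Delta/2\le\dot s^2\le4\bar K$ for small $\tau$. The matrix $Q=[-z',\,I]$ satisfies $Q\dot x=0$ and $z''=Q\ddot x/\dot s^2$. So~\eqref{eq:conf} gives
\[
z''=\|(1,z')\|_{\hat M}^2\,Q\hat M^{-1}\nabla\phi+QF/\dot s^2=\chi a+O(\tau)+QF/\dot s^2 .
\]
Hence there is $C_0>0$, independent of $A$, $B$ and $a$, such that for all sufficiently small $\tau$
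\begin{equation}\label{eq:trans}
\|z''-\chi a\|\le C_0\quad\text{while \eqref{eq:boot} holds.}
\end{equation}

\textit{Step 4: laying the rail.}
Fix a smooth $\rho$ with compact support in $(1,2)$ such that $\int\rho=1$ and $\int s\rho(s)\,\dd s=0$. Put $\rho_\tau(s)=\rho(s/\tau)/\tau$. By the two moment conditions, the Lipschitz function
\[
G(s)=s_+-\int(s-s')_+\,\rho(s')\,\dd s'
\]
is supported in $[0,2]$. Set
\[
C_1=C_0(1+\|\rho\|_1),\qquad A=C_1\max\{\|\rho\|_1,\|\rho'\|_1\},\qquad B=2C_1\max\{\|G\|_1,\|G'\|_1\}.
\]
We construct $a$ and the run together so that
\begin{equation}\label{eq:a}
a=-\rho_\tau*f,\qquad\text{where } f=z''-a \text{ for } s\ge0 \text{ and } f=0\text{ for }s<0 .
\end{equation}

Assume that the run has been constructed up to $s=j\tau$, that it satisfies~\eqref{eq:boot}, \eqref{eq:a} and $\|f\|\le C_1$, and that it is a run of the system given by
\[
a_j=-\rho_\tau*(f\,\mathbf 1_{[0,j\tau]}).
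\]
This holds for $j=0$ with $a_0=0$. For $j\le j_0-3$, the function $a_j$ is admissible in~\eqref{eq:phi}. Since $\B$ is safe for the corresponding system, we can prolong the run. We do so with a constant $w\in D$ that maximizes $\langle w,\gamma'(j\tau)\rangle$. Because $\rho_\tau$ delays by more than $\tau$, the identity~\eqref{eq:a} holds with $a=a_j$ up to $s=(j+1)\tau$, whatever the controller does. As long as~\eqref{eq:boot} holds on this interval, we have three estimates.

First, $\|f\|\le C_0$ outside the gaps by~\eqref{eq:trans}. If $s$ lies in a gap, then $(s-2\tau,s-\tau)$ meets no gap, so $\|a(s)\|\le C_0\|\rho\|_1$. Thus $\|f\|\le C_1$ almost everywhere.

Second, $z''=f-\rho_\tau*f$ with zero initial values, so $z=\tau\,G(\cdot/\tau)*f$. Hence
\[
\|z\|\le C_1\|G\|_1\tau^2\le B\tau^2/2,\qquad\|z'\|\le C_1\|G'\|_1\tau\le B\tau/2 .
\]

Third, $y=\gamma+O(\tau^2)$ and $\dd y/\dd s=\gamma'+O(\tau)$. By the continuity of $U$ and the choice of $w$,
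\[
-\ell(\gamma,\gamma')-o(1)\le\frac{\dd H}{\dd s}=\Big\langle u+w,\frac{\dd y}{\dd s}\Big\rangle\le\Lambda\|\gamma'\|+o(1),
\]
uniformly in $s$ and $j$. Integrating from $s=0$ gives $\Delta-o(1)\le H\le\bar K-1+o(1)$.

For small $\tau$, all inequalities in~\eqref{eq:boot} are therefore strict. By continuity they persist until $s=(j+1)\tau$, which is reached in finite time. We stop the run there. The difference $a_{j+1}-a_j$ has compact support in $((j+1)\tau,\infty)$. By the injectivity shown in Step~2, $\phi_{a_{j+1}}=\phi_{a_j}$ near all positions visited so far. So the run is also a run of the system given by $a_{j+1}$, which completes the induction.

At $j=j_0-3$, the output is within $O(\tau)$ of $\gamma(S)\notin\C$. Since $\C$ is closed, this contradicts safety for small $\tau$.
\end{proof}

Time zero is always a first visit. Hence Theorem~\ref{thm:model} and Corollary~\ref{cor:feedback} determine the robustly viable initial states, apart from the case of equality.

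\begin{cor}\label{cor:kernel}
Let $m\ge2$ and $H^0=\frac12\|v^0\|^2_{M_0(y^0)}$. If $H^0>V(y^0)$, then no controller is safe for all of $\Sigma_\varepsilon$, however small $\varepsilon$ is. If $H^0<E^0<V(y^0)$, then the model-free feedback~\eqref{eq:law} with $\delta=\infty$ is safe for all of $\Sigma_\varepsilon$ for small $\varepsilon$.
\end{cor}

\section{Discussion}\label{sec:disc}
We describe an implementation by optimization and relate the results to funnel control, energy tanks and model-based design.

\subsection{Optimization-based implementation}
A desired input can be filtered by
\[
u=\argmin\big\{\|u-u_r(t)\|^2\ \big|\ u\in\mathcal U_\lambda(y,\dot y,b)\big\}.
\]
For polyhedral $U(y)$ this is a quadratic program. It is always feasible. For $b>0$, full braking satisfies the inequality in~\eqref{eq:U} strictly. The minimizer is therefore continuous in $(u_r,y,\dot y,b)$, and Corollary~\ref{cor:feedback} applies. Any motion with $b>0$ on a compact time interval passes this filter unchanged if $\lambda$ is large enough.

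\subsection{Funnel control}
While the minimum in~\eqref{eq:b} is constant, the coefficient of $u$ in $\dot b$ is $-\dot y$. The correction in~\eqref{eq:law} is this coefficient times $k/b$, as in the funnel law $k\nabla b/b$ of~\cite{Lanza1}. There, the class-$\mathcal K$ function in the CBF inequality depends on the unknown system. Here it is $\bar u^2b/k$ for all systems. On the other hand, $b$ may tend to zero, and we claim no robustness to measurement noise.

Some structure beyond a positive definite input matrix is needed once the input is bounded. For the scalar system $\ddot y=g(y)u$, the unknown gain $g>0$ may drop almost to zero just beyond the range visited so far, after which braking fails. The energy balance~\eqref{eq:passive} excludes this. We also keep $\C$ fixed, because an arbitrarily heavy system cannot follow a moving funnel with bounded input.

\subsection{Energy tanks}
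For $\delta=\infty$, energy lost to friction is never credited back, as in an energy tank that runs empty. Theorem~\ref{thm:main} shows that this is unavoidable. Every controller that is safe for $\Sigma$ satisfies $W(t)\le\max V-E^0$ for all $t$, so it cannot sustain a periodic motion that dissipates energy. A finite bound $\bar H$ removes the obstruction. Since $E\le\bar H$, every motion with $\bar H(y,\dot y)\le V(y)$ is then permitted indefinitely.

\subsection{The value of a model}
Consider a frictionless rigid system that starts at rest, with $D=\{0\}$ and $\delta=\infty$. Then $b=V-H-E^0$, where $E^0>0$ may be arbitrarily small. The model-free filter thus comes arbitrarily close to the limit of Theorem~\ref{thm:model} without any information on the inertia. With friction and external forces, a bound $M\preceq\bar M\preceq(1+\varepsilon)M$ permits all motions with $(1+\varepsilon)H+\delta\le V$.

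Theorem~\ref{thm:model} leaves two ways to exceed the limit. One is a bound on the derivative of the inertia error, as in the example below. The other is to revisit a track exactly. For instance, without friction and external forces, replaying the reversed and rescaled input of a rest-to-rest move retraces that move faster, whatever the inertia is.

\section{Example}\label{sec:ex}
\textit{Setup:}
A unit point mass in the plane starts at rest at the origin. It has to reach $(L,0)$ within the corridor $\C=[-\psi,L+\psi]\times[-\psi,\psi]$, where $L>2\psi$. The input satisfies $\|u\|\le\bar u$, and $D=\{0\}$. Then $V\le\bar u\psi$, with equality on the segment from the start to the goal.

\textit{Lower bound:}
Let a controller be safe for $\Sigma_\varepsilon$ with $M_0=I$, and apply it to the nominal mass. The running maximum of $y_1$ has a positive derivative only at first visits. By Theorem~\ref{thm:model}, this derivative is at most $\sqrt{2\bar u\psi}$. The move therefore takes at least the time $L/\sqrt{2\bar u\psi}$.

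\textit{Model-free filter:}
For $\delta=\infty$ and $E^0<\bar u\psi$, the controller $\B^\star$ permits accelerating to the speed $v=\sqrt{2(\bar u\psi-E^0)}$, coasting, and braking to rest at the goal. This takes the time $L/v+v/\bar u$. As $E^0\to0$, the ratio to the lower bound tends to $1+2\psi/L$.

\textit{A model accurate in $C^1$:}
Apply the nominal bang-bang input, of duration $2\sqrt{L/\bar u}$, in open loop and then brake fully. If $\|M-I\|_{C^1}$ is small, the motion stays close to the nominal one and arrives near $(L,0)$ with $H<V$. From then on $V-H$ is nondecreasing, so this controller is safe for all such $M$. On the nominal mass it reaches the energy $\bar uL/2>\bar u\psi$ at a first visit. Hence the H\"older norm in Theorem~\ref{thm:model} cannot be replaced by the $C^1$ norm.

\section{Conclusion}
For the mechanical systems of Assumption~\ref{ass}, with $\delta=\infty$ or at least two inputs, model-free safety under input bounds is characterized by one inequality: the measured energy estimate must not exceed the escape energy. A saturated funnel feedback enforces it from every strictly feasible start. For frictionless rigid systems with at least two degrees of freedom, no H\"older-accurate model of the inertia raises this limit at newly visited positions. Two natural problems remain open: the exact limit under a given bound on the derivative of the inertia error, and the effect of measurement noise.

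\end{document}
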